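# 点容量付き内向木詰込問題の近似困難性

Claude

*Autonomous unpublished manuscript*

**概要** 枝の終点側の消費がない場合を考え，点数を $N$ とする．任意の定数 $\varepsilon>0$ に対し，$N^{1-\varepsilon}$ 倍以内の近似が NP 困難であることを示す．消費が距離の $\alpha$ 乗（$\alpha$ は正の有理定数，点の位置の重複を許す）の場合，平面上では $N^{\beta-\varepsilon}$ 倍以内の近似が NP 困難であり（$\beta=\max\{1/2,\alpha/(\alpha+1)\}$），直線上では問題が強 NP 困難である．

# The Inapproximability of the Vertex Capacitated Directed-in-Tree Packing Problem

**Abstract** We study the packing of spanning in-trees under vertex capacities when each edge consumes capacity only at its tail. Imahori, Miyamoto, Hashimoto, Sasaki and Yagiura proved NP-hardness when consumption is determined by distance, and asked about strong NP-hardness. Let $N$ be the number of vertices, which may share positions, and let an edge of length $d$ consume $d^\alpha$ for a fixed rational $\alpha>0$. We prove that in the plane it is NP-hard even to approximate the optimum within $N^{\beta-\varepsilon}$, where $\beta=\max\{1/2,\alpha/(\alpha+1)\}$, and that on a line the problem is strongly NP-hard. For general digraphs we prove hardness within $N^{1-\varepsilon}$, and the exponent $1$ is best possible. All coordinates and capacities in the reductions are polynomially bounded integers.

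## 1 Introduction

This paper concerns the *vertex capacitated arborescence packing problem* of Imahori et al. [6]. It asks how many times the nodes of a network can send their data to a root along a spanning tree before a battery runs out. The tree may change from round to round.

Let $G=(V,E)$ be a digraph with $N\ge2$ vertices and a root $r$. An *arborescence* is the edge set of a spanning in-tree rooted at $r$. Each edge $e$ has a tail consumption $t(e)\ge0$, and each vertex $v$ has a capacity $b(v)\ge0$. A *packing* is a multiset $\mathcal A$ of arborescences with

$$\sum_{A\in\mathcal A}\ \sum_{(v,w)\in A}t(v,w)\le b(v)\qquad(v\in V),$$

and $\mathrm{opt}$ denotes the largest size of a packing. The model of [6] also permits consumption at the heads of edges. We set it to zero throughout, which only strengthens a hardness result. An algorithm *approximates within* $f$ if it always finds a packing of size at least $\mathrm{opt}/f$.

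An instance is *metric dependent with exponent $\alpha$* if its vertices are placed in a normed space, $G$ is complete, and $t(v,w)=\|v-w\|^\alpha$. As in the construction of [6], different vertices may have the same position.

Our purpose is to show that the optimum cannot be estimated even roughly. For any fixed $\varepsilon>0$ and rational $\alpha>0$, we obtain the following.

- General digraphs
  - NP-hard to approximate within $N^{1-\varepsilon}$, even with equal capacities (Theorem 1)
  - approximable within $N-1$ by standard rounding, so the exponent is tight (Proposition 1)
- Metric dependent instances with exponent $\alpha$
  - in the plane, with any $L^q$ norm: NP-hard to approximate within $N^{\beta-\varepsilon}$, where $\beta=\max\{1/2,\alpha/(\alpha+1)\}$ (Theorem 2)
  - on a line: strongly NP-hard (Theorem 3)

For squared Euclidean distances in the plane, for example, the factor is $N^{2/3-\varepsilon}$.

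The closest earlier work is [6]. It proves strong NP-hardness for general digraphs. Its Theorem 3 proves NP-hardness for metric dependent instances by a reduction from a partition problem, and strong NP-hardness of that case is left open. These reductions separate only two consecutive values of the optimum. Theorems 2 and 3 each answer the question, and Theorem 2 widens the separation to a polynomial factor. An extended version of [6] appeared as [5]. We know of no polynomial-factor hardness in it or elsewhere, but we have not been able to compare Theorem 3 with its full text. Heuristics based on linear programming are given in [11]. For the related problem of integer flow under energy constraints, Bodlaender et al. [1] proved strong NP-hardness and APX-hardness.

The problem is also known as *multiple topology convergecast*. Nutov and Segal [10] report a constant approximation ratio for it, building on algorithms of Nutov [9] that may exceed the capacities by a constant factor. Unless P = NP, Theorem 1 is incompatible with a constant ratio on unrestricted instances, even if a constant additive loss is allowed. We have not checked the exact hypotheses or the proof in [10]. Our results do not conflict with guarantees that exceed the capacities, and an example at the end of Section 2 shows how different the two kinds of guarantee are.

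Section 2 gives the basic reduction, for general digraphs. Section 3 realizes it in the plane, and Section 4 treats the line.

Two elementary facts are used throughout. Every arborescence has an edge leaving each nonempty set $S\subseteq V\setminus\{r\}$. Every edge set through which all vertices can reach $r$ contains an arborescence.

## 2 Packing Arborescences in General Digraphs

We reduce from the satisfiability problem [3]. Let $\varphi$ be a formula with $n\ge2$ variables and nonempty clauses $C_1,\dots,C_m$, and put $\Lambda=\sum_j|C_j|$. By adding the clauses $x\vee\bar x$, we may assume that every literal occurs. Let $K>n$ be an integer.

Each variable will have two chains, one for each literal. One chain is used up in connecting the variable to the root, and the other remains available to the clauses. This pattern goes back to Even, Itai and Shamir [2]. The feature needed here is that the choice of a chain is forced in every packing of three or more arborescences, however large $K$ is.

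For a literal $\ell$ and $0\le j\le m$, let

$$a(\ell,j)=K\cdot|\{j'\le j:\ell\in C_{j'}\}|.$$

**Definition 1 (The instance $H$)** *The vertices are $z_0,\dots,z_m$, with root $z_m$, and for each literal $\ell$ a chain*

$$p_{\ell,0},\ s_{\ell,1},\ p_{\ell,1},\ \dots,\ s_{\ell,a(\ell,m)},\ p_{\ell,a(\ell,m)}.$$

*The two chains of a variable $x$ share their first vertex $p_{x,0}=p_{\bar x,0}$. We call $s_{\ell,i}$ a switch. Its level is the index $j$ with $a(\ell,j-1)<i\le a(\ell,j)$. Every capacity is $K$, and the edges are as follows.*

1. *Free edges, of consumption $0$:*
   - *$(p_{\ell,i-1},s_{\ell,i})$, $(s_{\ell,i},p_{\ell,i-1})$, $(p_{\ell,i},s_{\ell,i})$ and $(p_{\ell,i},p_{\ell,i-1})$ for each switch $s_{\ell,i}$;*
   - *$(p_{\ell,a(\ell,m)},z_0)$ for each $\ell$;*
   - *$(z_j,p_{\ell,a(\ell,j)})$ for $0\le j\le m$ and $(z_{j-1},p_{\ell,a(\ell,j)})$ for $1\le j\le m$, for each $\ell$.*
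2. *Steps, of consumption $1$: $(s_{\ell,i},p_{\ell,i})$ for each switch.*
3. *Jumps, of consumption $K$: $(s_{\ell,i},z_j)$ and $(s_{\ell,i},z_{j-1})$ for each switch of level $j$.*

The chain of $\ell$ has $K$ switches of level $j$ if $\ell\in C_j$, and none otherwise. Some of the edges are included only because they will arise in the geometric construction.

**Lemma 1** *If $\varphi$ is satisfiable, then $\mathrm{opt}(H)\ge K$.*

**Proof:** Fix a satisfying assignment and a true literal $\ell_j\in C_j$ for each $j$. For $h=1,\dots,K$, let $F_h$ consist of

- all free edges,
- all steps in the chains of false literals, and
- for each $j$, the jump to $z_j$ from the $h$-th switch of level $j$ in the chain of $\ell_j$.

In $F_h$, each vertex of a chain reaches the first vertex of that chain by free edges. From there it reaches $z_0$ along the chain of the false literal of the same variable. Moreover, $z_{j-1}$ reaches $z_j$: it moves to $p_{\ell_j,a(\ell_j,j)}$, goes backward to the selected switch, and takes the jump. Hence $F_h$ contains an arborescence.

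Over these $K$ arborescences, a switch of a false literal takes at most $K$ steps and no jump. A switch of a true literal takes at most one jump and no step. All other vertices consume nothing. □

**Lemma 2** *If $\varphi$ is unsatisfiable, then $\mathrm{opt}(H)\le n$.*

**Proof:** Consider a packing of size $k$. Call a switch *spent* if it takes a jump in some arborescence. A jump exhausts its capacity, so a spent switch takes exactly one jump and no step in the entire packing. For $1\le i\le a(\ell,m)$, let

$$P(\ell,i)=\{p_{\ell,0},\dots,p_{\ell,i-1}\}\cup\{s_{\ell,1},\dots,s_{\ell,i}\}.$$

Suppose first that both chains of some variable $x$ contain a spent switch. Let $s_{x,i}$ and $s_{\bar x,i'}$ be the first spent switches of these chains, and put $S=P(x,i)\cup P(\bar x,i')$. The only edges leaving $S$ are jumps and the steps of these two switches. The two steps are never used, and $S$ contains no other spent switch. Thus edges leaving $S$ are used twice in total, and $k\le2\le n$.

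Otherwise, some assignment makes true every literal whose chain contains a spent switch. This assignment falsifies a clause $C_j$, so no switch of level $j$ is spent. For each literal $\ell$, define $S_\ell$ as follows. If its chain has a spent switch of level greater than $j$, let $s_{\ell,i}$ be the first such switch and put $S_\ell=P(\ell,i)$. Otherwise let $S_\ell$ be the whole chain. In both cases $S_\ell$ contains $s_{\ell,1}$ and $p_{\ell,0},\dots,p_{\ell,a(\ell,j)}$. Put

$$S=\{z_0,\dots,z_{j-1}\}\cup\bigcup_\ell S_\ell .$$

This set does not contain the root, and no free edge leaves it. A step leaving $S$ starts at a spent switch, so it is not used. Jumps from levels below $j$ end in $S$, and jumps from level $j$ are not used. Finally, $S$ contains at most one spent switch of level above $j$ for each of the $n$ true literals, and none for the false literals. Hence edges leaving $S$ are used at most $n$ times, and $k\le n$. □

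**Theorem 1** *For every fixed $0<\varepsilon<1/4$, it is NP-hard to distinguish instances with $\mathrm{opt}\ge N^{1-\varepsilon}$ from instances with $\mathrm{opt}\le N^\varepsilon$. This holds even if all capacities equal an integer $K\le N$ and all consumptions belong to $\{0,1,K\}$. In particular, approximation within $N^{1-\varepsilon}$ is NP-hard.*

**Proof:** Take $K=\Lambda^c$ for an integer constant $c\ge3/\varepsilon$. Then $H$ is constructed in polynomial time. Since $\Lambda\ge4$,

$$K\le N=2K\Lambda+n+m+1\le\Lambda^{c+3}.$$

Therefore $K\ge N^{c/(c+3)}\ge N^{1-\varepsilon}$ and $n\le\Lambda\le N^{1/c}\le N^\varepsilon$. Lemmas 1 and 2 give the gap. The last assertion follows by using the gap with $\varepsilon/3$ in place of $\varepsilon$. □

The exponent $1$ cannot be improved. This follows from a standard rounding of the linear relaxation used in [11], which we include for completeness.

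**Proposition 1** *For rational data with finite optimum, the problem can be approximated within $N-1$ in polynomial time. The output lists arborescences with their multiplicities.*

**Proof:** Give each arborescence $A$ a real multiplicity $y_A\ge0$, and maximize $\sum_Ay_A$ subject to the $N-1$ capacity constraints at the non-root vertices. Separation for the dual is a minimum weight arborescence problem. Hence the ellipsoid method finds a basic optimal solution in polynomial time [4]. It has at most $N-1$ positive entries, so rounding down gives a packing of size at least $\mathrm{opt}-N+2$.

If this packing is empty and $\mathrm{opt}\ge1$, return instead one arborescence among the edges with $t(v,w)\le b(v)$, as in [6, Lemma 1]. The resulting size $k\ge1$ satisfies $\mathrm{opt}\le k+N-2\le(N-1)k$. □

The reduction depends on the capacities being respected exactly. A small example shows how much this can matter. Take a directed cycle on $k$ vertices of capacity $k$, with consumption $1$ on its edges. Join each of these vertices to a root by an edge of consumption $k$. A vertex that uses its edge to the root can afford no further edge, so $\mathrm{opt}=1$. However, the $k$ Hamiltonian paths ending at the root together consume only $2k-1$ at each cycle vertex. Thus doubling the capacities raises the optimum from $1$ to at least $N-1$.

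## 3 Packing Arborescences in the Plane

In this section we simulate $H$ by points in the plane. Fix a rational $\alpha>0$ and an $L^q$ norm, $1\le q\le\infty$. We use only that this norm is at least the $L^\infty$ norm, with equality on axis-parallel vectors. Constants in $O(\cdot)$ may depend on $\alpha$.

Rows of closely spaced stations are a familiar device in reductions for range assignment [7, 8]. The additional difficulty here is that a vertex able to pay for $K$ edges of length $\rho$ can instead pay for one edge of length $K^{1/\alpha}\rho$. For $\alpha<1$ we prevent this by dividing its capacity among $K$ vertices. For $\alpha\ge1$ we make the spacing fine enough that the longer edge is harmless. The following parameters cover both cases.

Let $\mu=K$ if $\alpha<1$, and $\mu=1$ otherwise. Let $R$ be the least power of two with $R^\alpha\ge2K/\mu$, and put $g=2R$. Let $D$ be the least power of two with

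$$D\ge4gR,\qquad D^\alpha\ge Kg^\alpha,\qquad (2D)^\alpha>D^\alpha+1. \tag{1}$$

These numbers are polynomially bounded in $K$, and

$$\mu g=O\big(K^{\min\{1,1/\alpha\}}\big). \tag{2}$$

**The drawing.** Number the literals $1,\dots,2n$ so that $2i-1$ and $2i$ belong to the $i$-th variable. Put $X_j=j(2K+4)$. Draw the following segments and polygonal lines, with coordinates given in units of $D$.

- For each literal $\ell$, a *row* from $(-1,3\ell)$ to $(X_m+1,3\ell)$.
- For $1\le i\le n$, a *connector* from $(-1,6i-3)$ to $(-1,6i)$.
- For $0\le j\le m$, *spine* $j$ from $(X_j,1)$ to $(X_j,6n+1)$.
- A *return track* through $(X_m+1,6n)$, $(X_m+1,0)$, $(0,0)$, $(0,1)$.
- For each $j$ and $\ell\in C_j$, an *entry track* of level $j$ through $(X_{j-1},3\ell-1)$, $(X_j-2,3\ell-1)$, $(X_j-2,3\ell)$.
- For each $j$ and $\ell\in C_j$, an *exit track* of level $j$ from $(X_{j-1}+2,3\ell+1)$ to $(X_j,3\ell+1)$.

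The drawing is a union of grid segments of length $D$. We call them *links* and their endpoints *nodes*. For $\ell\in C_j$, the nodes $(X_{j-1}+2h,3\ell)$, $h=1,\dots,K$, are *switch nodes*. The $i$-th switch node from the left in row $\ell$ corresponds to $s_{\ell,i}$.

We declare the following links *detached* at the indicated node:

- (a) at each switch node, the link to its right;
- (b) at each node $(X_j,3\ell)$, both vertical links;
- (c) at each node $(X_j-2,3\ell)$ with $\ell\in C_j$, the link below it;
- (d) at each node $(X_m+1,3\ell)$, the link to its left.

No link is detached at both ends. Figure 1 shows one occurrence of a literal.

```
 spine j-1                               spine j
    |     ----------------------------------+    exit track
    *                                       *
 ---------s *-----s *-- ... --s *--------------- row
    *                                 *     *
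    +---------------------------------+     |    entry track
```

Figure 1: The drawing for $\ell\in C_j$. Each `s` is a switch node, and each `*` is the end of a detached link.

**Sites and wires.** From now on, distances are actual distances, not multiples of $D$. For an integer $\lambda\ge0$, let $\sigma(\lambda)$ be the largest of $1,2,4,\dots$ not exceeding $\max\{1,\lambda/g\}$. The *offset* of a point on a link is its distance from the nearer endpoint. A point of integer offset $\lambda$ is a *site* if $\sigma(\lambda)$ divides $\lambda$.

Thus sites have spacing $1$ at offsets below $2g$, and spacing $2^i$ between offsets $2^ig$ and $2^{i+1}g$. A link carries $O(g\log D)$ sites, including its endpoints and its midpoint. The neighbors on a link of a site of offset $\lambda$ are within distance $\sigma(\lambda)$ of it.

If a link is detached at a node $o$, delete its sites at distances $1,\dots,g-1$ from $o$. Call its site at distance $g$ a *relay of $o$*. All sites other than relays are *ordinary*. Join consecutive sites on each link, except that a relay is not joined to its node. The resulting connected components are the *wires*.

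**Labels.** We label the sites by vertices of $H$, in the following order.

1. Sites on the return track receive $z_0$.
2. A remaining site in row $\ell$ receives $p_{\ell,i}$, where $i$ is the number of switch nodes strictly to its left in that row. Sites on the connector of a variable $x$ receive $p_{x,0}$.
3. The remaining sites on spine $j$, on exit tracks of level $j$, and on entry tracks of level $j+1$ receive $z_j$.

The label is constant on each wire. The sites labeled $p_{\ell,i}$ form one wire. The sites labeled $z_j$ form $2n+1$ wires, and consecutive ones face each other across a node of type (b), with relays at distance $2g$.

**Definition 2 (The instance $H'$)** *Put $\rho(u)=2g$ for a relay $u$, and $\rho(u)=\sigma(\lambda)$ for an ordinary site $u$ of offset $\lambda$. The metric dependent instance $H'$ has the following vertices:*

- *at each site $u$, $\mu$ site vertices with the label of $u$, each of capacity $\lceil(K/\mu)\rho(u)^\alpha\rceil$;*
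- *at the switch node of $s_{\ell,i}$, one additional switch vertex, with label $s_{\ell,i}$ and capacity $\lceil D^\alpha\rceil$;*
- *at the lower end of spine $m$, the root, with label $z_m$ and capacity $0$.*

Since $\alpha$ is a fixed rational, these capacities can be computed by integer arithmetic. We first check that the geometry creates no unintended connections.

**Lemma 3** *Let $(v,w)$ be an edge of $H'$ such that $v$ is not the root, $t(v,w)\le b(v)$, and the labels of $v$ and $w$ differ. Then the ordered pair of labels is an edge of $H$. If it is a step, then $\|v-w\|\ge g$. If it is a jump, then $\|v-w\|\ge D$.*

**Proof:** A site vertex at $u$ has capacity at most $2(K/\mu)\rho(u)^\alpha\le(R\rho(u))^\alpha$. It can therefore afford only edges of length at most $R\rho(u)$. Note also that a point of the drawing at distance less than $D$ from a node $o$ is either $o$ or an interior point of a link incident to $o$.

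Suppose that $v$ is a site vertex at an ordinary site of offset $\lambda$, and let $o$ be a nearest node. Then

$$\|v-w\|\le R\sigma(\lambda)\le\tfrac12\max\{g,\lambda\}\le D/4. \tag{3}$$

So $w$ lies on a link incident to $o$, at some distance $\lambda'<D$ from $o$. If $v$ and $w$ are interior to the same link, they lie on the same wire. Otherwise $\|v-w\|\ge\max\{\lambda,\lambda'\}$. Together with (3), this forces $\lambda,\lambda'\le g/2$, and both lie on the wire of $o$. Since their labels differ, $w$ must be a switch vertex located on the wire of $v$. The pair of labels is then a free edge $(p_{\ell,i-1},s_{\ell,i})$.

Suppose next that $v$ is at a relay of a node $o$. Then $\|w-o\|\le g+2gR<D$. According to the type of $o$, the pair of labels is

- (a) $(p_{\ell,i},p_{\ell,i-1})$ or $(p_{\ell,i},s_{\ell,i})$;
- (b) $(z_j,p_{\ell,a(\ell,j)})$;
- (c) $(z_{j-1},p_{\ell,a(\ell,j)})$;
- (d) $(p_{\ell,a(\ell,m)},z_0)$.

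All of these are free edges.

Finally, let $v$ be the switch vertex $s_{\ell,i}$, of level $j$. By (1), $\|v-w\|<2D$. The open $L^\infty$ ball of radius $2D$ about $v$ contains no other switch node. It meets the drawing only in row $\ell$ and in the entry and exit tracks of level $j$ for $\ell$. Hence $w$ has label $p_{\ell,i-1}$, or has label $p_{\ell,i}$ and distance at least $g$ from $v$, or has label $z_{j-1}$ or $z_j$ and distance at least $D$ from $v$. □

**Lemma 4** *If $\varphi$ is satisfiable, then $\mathrm{opt}(H')\ge K$. Otherwise $\mathrm{opt}(H')\le n$.*

**Proof:** Suppose that $\varphi$ is satisfiable, and take the sets $F_1,\dots,F_K$ from the proof of Lemma 1. In round $h$, call one site vertex at each site *active*: the $h$-th if $\mu=K$, and the only one if $\mu=1$. Let $F'_h$ consist of

- all edges of length $0$;
- for each site $u$, all edges of length at most $\rho(u)$ leaving its active vertex;
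- for each step in $F_h$, an edge of length $g$ from the switch vertex to the relay on its right;
- for each jump in $F_h$, an edge of length $D$ from the switch vertex to the node directly above it on the exit track.

In $F'_h$, vertices with the same label can reach one another. Indeed, each wire can be traversed in both directions, and so can the gap between two facing relays. Every free edge of $H$ is realized between the corresponding labels by an edge of length $0$ or by an edge from a relay to its node. (For $\ell\notin C_j$, note that $a(\ell,j)=a(\ell,j-1)$.) The steps and jumps of $F_h$ are realized by definition. Thus every vertex reaches the root, and $F'_h$ contains an arborescence $A_h$.

A site vertex at $u$ is active in $K/\mu$ rounds. It consumes at most $\rho(u)^\alpha$ in each of them and nothing in the others. A switch vertex consumes either at most $Kg^\alpha\le D^\alpha$ on steps, or at most $D^\alpha$ on one jump. Hence $A_1,\dots,A_K$ form a packing.

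For the second assertion, suppose that $H'$ has a packing of size $n+1\le K$. In each arborescence, replace every edge by its pair of labels and discard loops. By Lemma 3, this gives $n+1$ edge sets of $H$. In each of them every vertex reaches $z_m$.

We check the capacities in $H$. Only switches have edges of positive consumption, and each switch is the label of exactly one vertex of $H'$. If that vertex uses an edge mapped to a jump, its remaining capacity is at most $\lceil D^\alpha\rceil-D^\alpha<1$. It then uses no further edge mapped to a jump or a step. Otherwise it uses at most $n+1\le K$ edges mapped to steps. In either case the consumption in $H$ is at most $K$. Thus $\mathrm{opt}(H)\ge n+1$, and $\varphi$ is satisfiable by Lemma 2. □

**Theorem 2** *Fix a rational $\alpha>0$, an $L^q$ norm, and $0<\varepsilon<1/4$. Put $\beta=\max\{1/2,\alpha/(\alpha+1)\}$. For metric dependent instances with exponent $\alpha$ in $\mathbb R^2$, it is NP-hard to distinguish $\mathrm{opt}\ge N^{\beta-\varepsilon}$ from $\mathrm{opt}\le N^\varepsilon$. This holds even if the coordinates and capacities are integers bounded by a polynomial in $N$. In particular, approximation within $N^{\beta-\varepsilon}$ is NP-hard.*

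**Proof:** The drawing has $O(nmK)$ links. By (2) and the identity $1+\min\{1,1/\alpha\}=1/\beta$, the number of vertices of $H'$ satisfies

$$K\le N=O(nmK\cdot\mu g\log D)=O(\Lambda^2K^{1/\beta}\log K).$$

Take $K=\Lambda^c$, where $c$ is an integer constant with $1/c\le\varepsilon$ and $c/(3+c/\beta)\ge\beta-\varepsilon$. We may assume that $\Lambda$ exceeds any prescribed constant, so $N\le\Lambda^{3+c/\beta}$. Then $K\ge N^{\beta-\varepsilon}$ and $n\le N^\varepsilon$, and Lemma 4 gives the gap.

The construction takes polynomial time, and its coordinates and capacities are integers polynomially bounded in $K\le N$. The last assertion follows by using the gap with $\varepsilon/3$. □

The theorem extends to every dimension above two by appending zero coordinates. Also, $\beta$ tends to $1$ as $\alpha$ grows. So for every $\varepsilon>0$ there is a fixed exponent for which approximation within $N^{1-\varepsilon}$ is already NP-hard in the Euclidean plane.

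## 4 Packing Arborescences on a Line

Theorem 2 gives strong NP-hardness in dimensions two and higher. We now treat dimension one. From the proof of [6, Theorem 3] we take the idea of placing the bins at the origin, the items at positions encoding their sizes, and the root far away. That proof requires increasing differences between the sizes. We remove this requirement by inserting groups of vertices that can pass an item position only from right to left.

**Theorem 3** *Fix a rational $\alpha>0$. Given a metric dependent instance with exponent $\alpha$ in $\mathbb R^1$ and an integer $k\le N$, it is NP-hard to decide whether $\mathrm{opt}\ge k$. This holds even if the coordinates and capacities are integers bounded by a polynomial in $N$.*

**Proof:** We reduce from bin packing, with $k$ items of integer sizes $c_1,\dots,c_k\in[1,C]$ and $B\le k$ bins of integer capacity $C$. This problem is NP-complete even when $C$ is polynomially bounded in $k$ [3].

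Fix a positive integer $T$, depending only on $\alpha$, such that

$$\lceil T^\alpha\rceil<(2T)^\alpha,\qquad \lceil(2T)^\alpha\rceil<(3T)^\alpha. \tag{4}$$

Put $a=\lceil\alpha\rceil$ and $M=(2^{a+3}TkC)^a$. Let $x_i$ be the least positive multiple of $4T$ with $x_i^\alpha\ge Mc_i$. The number $\eta=4TM^{-1/\alpha}$ is at most $1/(2^{a+1}kC)$, and $x_i\le(1+\eta)(Mc_i)^{1/\alpha}$. Since $(1+\eta)^\alpha\le1+2^a\eta$, we obtain

$$Mc_i\le x_i^\alpha\le Mc_i+\frac{M}{2k}. \tag{5}$$

Let $X=\max_ix_i$, and let $Z$ be the least integer with $Z\ge X+3T$ and $Z^\alpha>MC+M/2$. The vertices are as follows.

- The root $r$ is at $Z$ and has capacity $0$.
- There are $B$ *bin vertices* at $0$, each of capacity $MC+M/2$.
- For each $i$, there is an *item vertex* $u_i$ at $x_i$, of capacity $\lceil(Z-x_i)^\alpha\rceil$.
- There is a *hub* of $k$ vertices at every multiple of $T$ in $[T,X]$, except at the points $x_i-T$. Its vertices have capacity $\lceil(2T)^\alpha\rceil$ if the hub is at some $x_i$, and $\lceil T^\alpha\rceil$ otherwise.

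The number of vertices, the coordinates and the capacities are all polynomially bounded in $k\le N$.

Suppose that the items fit into the bins. Define an arborescence $A_i$ for each item $i$ as follows. The vertex $w$ of the bin containing $i$ points to $u_i$, and $u_i$ points to $r$. The other bin vertices point to $w$. The $i$-th vertex of each hub points to the $i$-th vertex of the next hub on its left, or to $w$ if the hub is at $T$. This edge has length $2T$ if the hub is at an item position, and length $T$ otherwise. Every remaining hub or item vertex points to the $i$-th vertex of the hub at its own position.

Each hub vertex and each item vertex pays for exactly one edge of positive length, which it can afford. By (5), each bin vertex consumes at most $MC+M/2$. Thus $A_1,\dots,A_k$ form a packing.

Conversely, consider a packing of size $k$. By (4) and the choice of $Z$, only item vertices can afford an edge to $r$. After using this edge once, an item vertex has less than one unit of capacity left, so all its other edges have length $0$. Each of the $k$ arborescences needs an edge into $r$. We may therefore number them so that $(u_i,r)$ is the only such edge in $A_i$.

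The arborescence $A_i$ has an edge leaving the set of vertices with coordinate less than $x_i$. Its tail is not an item vertex, because those in the set use edges of length $0$ in $A_i$. Nor is its tail a hub vertex. Indeed, a hub in the set is at distance at least $2T$ from $x_i$, and at distance at least $4T$ if it is at an item position, so (4) excludes the edge. Hence some bin vertex uses an edge of length at least $x_i$ in $A_i$. Assign item $i$ to that bin.

If $I$ is the set of items assigned to one bin, then (5) gives

$$M\sum_{i\in I}c_i\le\sum_{i\in I}x_i^\alpha\le MC+M/2 .$$

The sizes are integers, so $\sum_{i\in I}c_i\le C$. □

Two questions remain. One is whether instances on a line admit a constant approximation ratio. The other is whether the exponent $\beta$ in Theorem 2 is best possible for a fixed $\alpha$.

## References

[1] H. L. Bodlaender, R. B. Tan, T. C. van Dijk, and J. van Leeuwen. Integer maximum flow in wireless sensor networks with energy constraint. Technical Report UU-CS-2008-005, Utrecht University, 2008.

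[2] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5:691–703, 1976.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[4] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] S. Imahori, Y. Miyamoto, H. Hashimoto, Y. Kobayashi, M. Sasaki, and M. Yagiura. The complexity of the node capacitated in-tree packing problem. *Networks*, 59:13–21, 2012. Also Technical Report METR 2009-29, University of Tokyo.

[6] S. Imahori, Y. Miyamoto, H. Hashimoto, M. Sasaki, and M. Yagiura. The hardness of the vertex capacitated directed-in-tree packing problem. Technical report.

[7] L. M. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc. Power consumption in packet radio networks. *Theoretical Computer Science*, 243:289–305, 2000.

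[8] A. E. F. Clementi, P. Penna, and R. Silvestri. On the power assignment problem in radio networks. *Mobile Networks and Applications*, 9:125–140, 2004.

[9] Z. Nutov. Approximating directed weighted-degree constrained networks. *Theoretical Computer Science*, 412:901–912, 2011.

[10] Z. Nutov and M. Segal. Improved approximation algorithms for maximum lifetime problems in wireless networks. *Theoretical Computer Science*, 453:88–97, 2012.

[11] Y. Tanaka, S. Imahori, M. Sasaki, and M. Yagiura. An LP-based heuristic algorithm for the node capacitated in-tree packing problem. *Computers & Operations Research*, 39:637–646, 2012.
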